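# Level spacing tails allowed by a Lorentzian effective Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective Hamiltonian of a chaotic cavity coupled to $M$ modes is an $M\times M$ block of its resolvent. It is Lorentzian when the $N\times N$ Hamiltonian is. We ask how far this reduction can be reversed. Fix an even $M$, and consider all invariant ensembles whose effective Hamiltonian has exactly this law at every energy. We prove that the tail of their unfolded spacing distribution is at most $s^Ce^{-\pi\beta Ms/4}$ for $2\le s\le N/3$. For $\beta=2,4$ we construct ensembles that attain this rate, in place of the Gaussian decay of the Wigner surmise, and we find the optimal large deviation rate function of the level density. For $\beta=1$ and even $N$ we obtain an exponential tail, but not the matching rate. At the spectrum edge, for $\beta=M=2$ and $2\le k\le N/2$, the heaviest possible tail probability of the $k$-th spacing is of order $s^{-2k}$, against $s^{-k^2}$ for a Lorentzian matrix.

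---

The distribution of the distance between neighbouring levels is the usual test of quantum chaos. A scattering experiment, however, sees the Hamiltonian $\mathcal H$ of a cavity only through the effective Hamiltonian
$$
\tilde{\mathcal H}(E)=\tau^\dagger(E-\mathcal H)^{-1}\tau ,
$$
where $\tau$ consists of the first $M\le N$ columns of the identity. In the standard Lorentzian ensemble, the eigenvectors are Haar distributed and the levels $E_1\ge\dots\ge E_N$ have density proportional to
$$
\prod_{i<j}|E_i-E_j|^\beta\prod_j(1+E_j^2)^{-\beta(N-1)/2-1},\qquad\beta=1,2,4. \tag{1}
$$
Brouwer [2] showed that $\tilde{\mathcal H}(E)$ is then Lorentzian too, so that the scattering matrix follows the Poisson kernel. Abbout and Mei [1] computed the spacing law of this matrix for $M=2$ and found the tail $4/(\pi s^2)$. They observed numerically that the same law describes the large spacings at the edge of the $N\times N$ spectrum rather well. We study how much of the $N\times N$ spacing statistics the small matrix really controls.

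Call $\mathcal H$ **$M$-Lorentzian** if:

- its law is invariant under orthogonal, unitary or symplectic conjugation, according to $\beta$;
- for every real $E$, the matrix $\tilde{\mathcal H}(E)$ exists almost surely and has the same law as in the ensemble (1).

No scattering statistic with $M$ modes at a single energy distinguishes such a cavity from the Lorentzian one. An arbitrary center and width are obtained by an affine change of energy. Throughout, **$M$ is even** and $\kappa=\beta M/2$.

We unfold the levels by $E_j=-\cot(\pi x_j/N)$ with $x_j\in\mathbb R/N\mathbb Z$, and put
$$
\zeta_j=e^{2\pi ix_j/N}=\frac{E_j-i}{E_j+i}.
$$
This maps (1) to Dyson's circular ensemble. Let $\mathcal T(s)$ be the expected fraction of the $N$ cyclic spacings of the $x_j$ that exceed $s$. Our main result is that, for $\beta=2,4$ and $2\le s\le N/3$,
$$
\sup_{M\text{-Lorentzian}}\mathcal T(s)=\exp\left[-\kappa\gamma_N(s)+O(\log^2s)\right], \tag{2}
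$$
where
$$
\gamma_N(s)=N\operatorname{arsinh}\tan\frac{\pi s}{2N}=\frac{\pi s}2+O\Big(\frac{s^3}{N^2}\Big),\qquad \gamma_N(s)\ge\frac{\pi s}{2}.
$$
The error is uniform in $N$, and one ensemble attains (2) for all these $s$ at once. For $\beta=1$ the upper bound still holds, but our example has a larger decay rate.

Earlier work goes from the cavity to the effective Hamiltonian. Fyodorov, Khoruzhenko and Nock [3] proved the Lorentzian limit for a wide class of unitary ensembles. For $M=1$, Aizenman and Warzel [4], following Mello, showed that the Cauchy law holds with or without level repulsion. For the ensemble (1) itself, a gap of length $s$ has probability $e^{-\beta\pi^2s^2/16+O(s)}$ at large $N$ [5], and Xu [6] has given uniform finite-$N$ asymptotics. Macroscopic deviations cost $e^{-cN^2}$ [7]. The constructions closest to ours are those of Lagarias and Rodgers and of Tao [8]. They imitate the band-limited correlations of the unitary ensemble, but not its ratios of characteristic polynomials [9], which is what scattering measures.

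Averages in the ensemble (1) are written $\langle\cdot\rangle_{\rm L}$. Unless stated otherwise, constants depend only on $M$ and on the degree $D$ introduced in Section II.

## I. Level spacing distribution: the upper bound

We first express the hypothesis in terms of the levels. For real $E$ and nonreal $z_1,\dots,z_M$, put
$$
F=\prod_{j=1}^N\prod_{a=1}^M\left(\frac{E-E_j}{z_a-E_j}\right)^{\beta/2}, \tag{3}
$$
with principal branches. This is a bounded function of the levels.

**Lemma 1.** *An invariant ensemble in which no fixed energy is a level with positive probability is $M$-Lorentzian if and only if $\langle F\rangle=\langle F\rangle_{\rm L}$ for all functions (3).*

*Proof.* As in [3], take an independent $N\times M$ matrix $W$ over the appropriate field, with standard Gaussian real components. Put $K=W^\dagger(E-\mathcal H)^{-1}W$. Gaussian integration gives
$$
\Big\langle \exp\Big(-\frac i2\sum_at_aK_{aa}\Big)\Big\rangle=\langle F\rangle\quad\text{at }z_a=E+it_a .
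$$
The law of $K$ is invariant, and $\langle F\rangle$ is analytic in each $z_a$. So knowing these averages is equivalent to knowing the law of $K$.

Let $Q=(W^\dagger W)^{1/2}$. By invariance, $(Q,K)$ is distributed as $(Q,Q\tilde{\mathcal H}Q)$ with $Q$ independent of $\tilde{\mathcal H}$. Thus the law of $\tilde{\mathcal H}$ determines that of $K$.

Conversely, for $A\ge0$ the substitution $W\to W(1+A)^{-1/2}$ expresses $\langle\exp(-\frac12\operatorname{Re}\operatorname{tr}AQ^2+i\operatorname{Re}\operatorname{tr}\Theta K)\rangle$ through the characteristic function of $K$. The law of $K$ therefore determines that of $(Q,K)$, and hence that of $Q^{-1}KQ^{-1}$. ∎

Let $\chi(w)=\prod_j(w-\zeta_j)$. Taking half of the $z_a$ equal to $z$ and half equal to $\bar z$, we get for every $M$-Lorentzian ensemble
$$
\big\langle|\chi(\zeta)/\chi(w)|^\kappa\big\rangle=\big\langle|\chi(\zeta)/\chi(w)|^\kappa\big\rangle_{\rm L},\qquad|\zeta|=1,\quad|w|<1. \tag{4}
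$$
The point $\zeta=1$ is included by continuity.

**Lemma 2.** *Let $f$ be a real Lipschitz function of mean zero on the circle, with total variation $V(f)$, and let $\sigma^2(f)=\sum_{k\ge1}k|\hat f_k|^2$. Then*
$$
\log\big\langle e^{\sum_jf(\zeta_j)}\big\rangle_{\rm L}\le2\sigma^2(f)+V(f).
$$

*Proof.* For $\beta=2$ the average is a Toeplitz determinant. By the strong Szegő theorem it increases with $N$ to $e^{\sigma^2(f)}$ [10].

For the other cases we use the theorems of Gunson and of Mehta and Dyson [11]. Alternate points of the union of two independent $\mathrm{COE}_N$ spectra form a $\mathrm{CUE}_N$, and alternate points of a $\mathrm{COE}_{2N}$ form a $\mathrm{CSE}_N$. If $A$ consists of alternate points of $B$, then $|\sum_Bf-2\sum_Af|\le V(f)$. This gives the bound $2\sigma^2+V/2$ for $\beta=1$, and then $\sigma^2/2+3V/4$ for $\beta=4$. ∎

Apply this to $f=\kappa\log|w'-\cdot|-\kappa\log|w-\cdot|$, where $w,w'$ lie in the disc at hyperbolic distance $\varrho$. Here $\sigma^2=\frac{\kappa^2}2\log\cosh\frac\varrho2$ and $V=2\kappa\varrho$. Choose $w'=r\zeta$ with $r=(N-1)/(N+1)$. Since $|\chi(\zeta)|\le r^{-N/2}|\chi(r\zeta)|$, Eq. (4) gives
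$$
\big\langle|\chi(\zeta)/\chi(w)|^\kappa\big\rangle\le Ce^{C\varrho(w,r\zeta)}. \tag{5}
$$

Now let $1\le s\le N/3$, and suppose that the arc $|x|<s/2$ is empty. Equivalently, all levels lie in $[-R,R]$, where $R=\cot(\pi s/2N)$. Put $g=\gamma_N(s)/N$, so that $\sinh g=1/R$. With $\eta=1/s$, consider the half ellipse
$$
z=\frac R2\Big(v+\frac1v\Big),\qquad v=e^{\eta+i\phi},\qquad0<\phi<\pi .
$$
An overline denotes the mean over $\phi$. For each level, $\overline{\log|z-E_j|}=\log(R/2)+\eta$. On the other hand,
$$
z+i=\frac{Rv}2\Big(1+\frac{ie^g}v\Big)\Big(1-\frac{ie^{-g}}v\Big).
$$
For $q>-1$, differentiation in $q$ shows that
$$
\overline{\log|1+iqe^{-i\phi}|}=\frac2\pi\int_0^q\frac{\arctan t}t\,dt .
$$
With $w=(z-i)/(z+i)$ we have $|\chi(1)/\chi(w)|=\prod_j|z+i|/|z-E_j|$. Therefore
$$
\overline{\log|\chi(1)/\chi(w)|}=\frac{2N}\pi\int_{-g}^g\arctan e^{u-\eta}\,du\ge Ng(1-\eta)\ge\gamma_N(s)-C. \tag{6}
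$$
We used that $\arctan e^u-\pi/4$ is odd and $\frac12$-Lipschitz.

For nonnegative random variables $Y_\phi$, Hölder's inequality gives
$$
\big\langle\exp\overline{\log Y_\phi}\big\rangle\le\exp\overline{\log\langle Y_\phi\rangle}.
$$
We take $Y_\phi=|\chi(1)/\chi(w)|^\kappa$. The point $r$ of the disc corresponds to the energy $iN$, and $R\asymp N/s$. Hence
$$
\cosh\varrho(w,r)=1+\frac{|z-iN|^2}{2N\operatorname{Im}z}\le1+\frac{Cs^2}{\sin\phi}.
$$
By (5), (6) and Markov's inequality, the arc is empty with probability at most $Cs^Ce^{-\kappa\gamma_N(s)}$.

Since (5) holds for every $\zeta$, the same is true of every arc of length $s$. A spacing longer than $s$ contains empty arcs of length $s-1$ whose centers fill a set of length at least one. Averaging over the center, and using that $\gamma_N'$ is bounded in our range, we obtain the following.

**Theorem 1.** *For $\beta=1,2,4$ and even $M$, every $M$-Lorentzian ensemble satisfies*
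$$
\mathcal T(s)\le s^Ce^{-\kappa\gamma_N(s)},\qquad2\le s\le N/3 .
$$

## II. Inserting an arbitrary pattern of levels

To reach this bound, we add a rare pattern to the ensemble (1) and subtract a signed combination of spectra with the same averages (3). The subtracted spectra will differ from typical ones in a bounded number of levels only. This is what keeps the resulting measure positive.

### An exchange identity

For finite sets, let $\rho(A,B)$ be the product of all distances from a point of $A$ to a point of $B$. Let $\Delta(A)$ be the product of the distances within $A$.

**Lemma 3.** *Let $X,Y$ be disjoint sets of $n>D$ real numbers. There are real coefficients $c_{IJ}$, indexed by $I\subset Y$ and $J\subset X$ with $|I|=|J|=r\le D$, such that*
$$
F(X)=\sum_{I,J}c_{IJ}\,F\big((Y\setminus I)\cup J\big) \tag{7}
$$
*whenever $F(A)=\prod_{a\in A}f(a)$ and $f$ is a quotient of polynomials of degree at most $D$ with no pole in $X\cup Y$. Moreover,*
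$$
|c_{IJ}|=\binom{n-r-1}{D-r}\frac{\rho(J,Y\setminus I)\,\rho(I,X\setminus J)}{\rho(I,Y\setminus I)\,\rho(J,X\setminus J)}. \tag{8}
$$

Expressions of this kind, and their generation by a determinant with an auxiliary variable, are familiar from Sylvester's double sums [12].

*Proof.* Let $\mathsf A$ map the values on $Y$ of a polynomial of degree less than $n$ to its values on $X$. Let $f_X,f_Y$ be the diagonal matrices of values of $f$. Then $\mathsf A^{-1}f_X\mathsf A-f_Y$ annihilates the denominator of $f$ times any polynomial of degree less than $n-D$. Its rank is thus at most $D$. Consequently
$$
\det\big(t\mathsf A^{-1}f_X\mathsf A+(1-t)f_Y\big)=\sum_{|I|=|J|=r}t^r(1-t)^{n-r}\det(\mathsf A^{-1})_{IJ}\det\mathsf A_{JI}\;F\big((Y\setminus I)\cup J\big)
$$
has degree at most $D$ in $t$. The expansion is by principal minors and the Cauchy–Binet formula, and runs over all $r\le n$.

Discard the powers above $t^D$ and set $t=1$. The left side becomes $F(X)$. The factor $t^r(1-t)^{n-r}$ becomes $(-1)^{D-r}\binom{n-r-1}{D-r}$ for $r\le D$, and zero otherwise. Finally, $|\det\mathsf A_{JI}|=\Delta((Y\setminus I)\cup J)/\Delta(Y)$, and symmetrically for $\mathsf A^{-1}$. This gives (8). ∎

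Each point occurs equally often in the numerator and the denominator of (8). We may therefore compute (8) with the unfolded chord distance
$$
\|x-y\|=\frac N\pi\Big|\sin\frac{\pi(x-y)}N\Big| .
$$
On $\mathbb R/N\mathbb Z$, the symbol $|x|$ denotes the arc distance to $0$.

We say that a bounded measurable symmetric function of the $N$ levels has **degree $D$** if it satisfies (7) in any $n>D$ levels, the others being fixed. This is required only when all the points are distinct and avoid some fixed finite set. Constants have degree $D$. For $\beta=2,4$, the functions (3) have degree $\kappa$.

### A positivity lemma

The pattern has to be inserted at a positive density of places. The next lemma controls the interaction between these places. Its proof follows the inductive method for the nonvanishing of partition functions [13].

**Lemma 4.** *Let $m_b$ be finitely many real signed measures, each of mass $1$ and total variation at most $2$. Let $V_{bb'}(S_b,S_{b'})$ be real pair interactions with $\sum_{b'\ne b}\|V_{bb'}\|_\infty\le1/30$ for each $b$. Then*
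$$
\int\exp\Big(\sum_{b<b'}V_{bb'}\Big)\prod_bm_b(dS_b)>0 .
$$

*Proof.* Restrict to a set $\mathcal B$ of indices, and add to the exponent real fields $h_b(S_b)$ with
$$
\|h_b\|_\infty+\sum_{b'\in\mathcal B\setminus b}\|V_{bb'}\|_\infty\le1/30 .
$$
We show by induction on $|\mathcal B|$ that the integral $Z_{\mathcal B}(h)$ is positive, and that each normalized one-variable marginal has total variation at most $3$. We start from $Z_\emptyset=1$.

Fix $b$ and $S_b$. For $0\le t\le1$, the fields $h_{b'}+tV_{bb'}(S_b,\cdot)$ are admissible on $\mathcal B\setminus b$. By induction, the $t$-derivative of the corresponding $\log Z$ has modulus at most $3\sum_{b'}\|V_{bb'}\|_\infty$. So the unnormalized marginal at $b$ is $Z_{\mathcal B\setminus b}(h)\,u\,m_b$, where $|\log u|\le1/10$. The measure $u\,m_b$ has mass at least $1-2(e^{1/10}-1)>0.78$ and total variation at most $2e^{1/10}<2.22$. The ratio is less than $3$. ∎

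### The construction

Write $\bar x_j=j-\frac12$. Let $L$ be an integer with $L_0\le L\le N$, where $L_0$ is a large constant. A **pattern** is a set $X^*=\{0<x_1<\dots<x_N<N\}$ with cyclic spacings at least $L^{-2}$, such that $|x_j-\bar x_j|\le1$ whenever $|\bar x_j|\ge L^2$. Choose $\Lambda\ge1$ with
$$
\max_t\prod_k\|t-x_k\|\le\Lambda\min_j\prod_{k\ne j}\|x_j-x_k\|. \tag{9}
$$
A **copy** of a set is obtained by moving each point by at most $L^{-12}$.

**Proposition 5.** *Let $\beta=2$ or $4$. For every pattern there is an absolutely continuous law of the levels that gives all functions of degree $D$ their Lorentzian averages and has the following property.*

- *If $N<L^5$, the spectrum is a copy of $X^*$ with probability at least $\Lambda^{-D}e^{-C\log^2L}$.*
- *If $N\ge L^5$, put $X_0=\{x_j:|\bar x_j|<L^2\}$. For each center $c_b=bL^5$, $0\le b<\lfloor N/L^5\rfloor$, the following event has at least that probability: the spectrum contains a copy of $c_b+X_0$, and no other level lies within $L^2/2$ of $c_b$.*

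*Proof.* Put $m=L^2$ and $\delta=L^{-6}$. If $N\ge L^5$, block $b$ is the arc of half-length $2m$ around $c_b$, and $Y$ consists of the $m$ nearest levels on each side of $c_b$. If $N<L^5$, the only block is the whole circle, $Y$ is the whole spectrum, and $X_0=X^*$. We measure positions from the center of the block. Let $X$ be the random copy of $X_0$ with independent displacements uniform in $[-\delta^2,\delta^2]$.

*Step 1: regular spectra.* Bound the indicator of an arc of length $\ell\le N/2+1$ from above and below by trapezoidal functions with ramps of unit length. These have $\sigma^2=O(\log(2+\ell))$ and $V\le2$. By Lemma 2, the number of levels in the arc differs from $\ell$ by more than $u$ with probability at most $(2+\ell)^Ce^{-u}$. Take a union bound over the arcs of integer length that start or end at $0$. With probability at least $3/4$, the levels $0\le y_1<\dots<y_N<N$ then satisfy
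$$
|y_j-\bar x_j|\le C_1\log(2+|\bar x_j|)\quad\text{for all }j, \tag{10}
$$
for a constant $C_1\ge2$.

Call the spectrum $\mathcal S$ *regular* if (10) holds and every level in the block is farther than $3\delta$ from $X^*$. The level density is $1$, so the second condition fails with probability $O(L^5\delta)$. Thus $\mathcal S$ is regular with probability at least $1/2$.

*Step 2: the cost of an exchange.* Define
$$
U_A(t)=\sum_{a\in A}\log\max(\|t-a\|,\delta).
$$
If an $N$-point set $A$ satisfies (10), then $U_A$ oscillates by $O(\log^2L)$ on the block. To see this, compare $A$ term by term with the lattice $\{\bar x_j\}$. The potential of the lattice oscillates by $O(\log L)$, because $\prod_j\|t-\bar x_j\|\propto|\cos\pi t|$. The differences fall into three groups.

- The $O(\log L)$ terms with $|\bar x_j-t|\le C\log L$ are each $O(\log L)$.
- The other terms with $|\bar x_j|\le4L^5$ are $O(\log L/|\bar x_j-t|)$, and sum to $O(\log^2L)$.
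- The remaining terms have $t$-derivative $O(|\bar x_j|^{-2}\log|\bar x_j|)$, since $(\log\|t\|)''=-\|t\|^{-2}$. Their total oscillation is $O(\log L)$.

For regular $\mathcal S$, this applies both to $\mathcal S$ and to $\mathcal S_1=Y\cup(X^*\setminus X_0)$. Now $U_{X_0}-U_Y=U_{X^*}-U_{\mathcal S_1}$. By (9), for $y\in Y$ and $x_j\in X_0$,
$$
U_{X^*}(y)-U_{X^*}(x_j)\le\log(\Lambda/\delta).
$$
The truncated logarithm is $\delta^{-1}$-Lipschitz, and $|Y|\le L^5$. So replacing $X_0$ by $X$, or moving the argument by $\delta^2$, changes $U_{X_0}-U_Y$ by $O(1)$. Hence $\Psi=U_X-U_Y+\beta U_{\mathcal S}$ satisfies
$$
\Psi(y)-\Psi(x)\le\log\Lambda+C\log^2L,\qquad y\in Y,\quad x\in X. \tag{11}
$$

Let $P$ be the density of the circular ensemble. Then
$$
\frac{P(\mathcal S)}{P((\mathcal S\setminus I)\cup J)}=\left[\frac{\Delta(I)\rho(I,\mathcal S\setminus I)}{\Delta(J)\rho(J,\mathcal S\setminus I)}\right]^\beta .
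$$
Multiply this by (8). Only distances between two points of $\mathcal S$ can be smaller than $\delta$, and these occur with nonnegative total exponent. Truncating all distances at $\delta$ can therefore only increase the product. Completing the products to full potentials changes it by a factor $L^{O(1)}$. By (11),
$$
\frac{|c_{IJ}|\,P(\mathcal S)}{P((\mathcal S\setminus I)\cup J)}\le L^C\exp\Big(\sum_I\Psi-\sum_J\Psi\Big)\le B:=\Lambda^De^{C\log^2L}. \tag{12}
$$

*Step 3: separating the blocks.* Condition on the levels outside the blocks, on the number of levels in each block, and on the contents of every block with more than $5m$ levels. Call the other blocks *free*. If $N<L^5$, condition on nothing and call the single block free.

The contents $S_b$ of the free blocks have conditional density proportional to $\prod_bp_b(S_b)\exp\sum_{b<b'}V_{bb'}$. Here the $p_b$ are probability densities depending on the conditioning, and
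$$
V_{bb'}=\beta\sum_{y\in S_b,\;y'\in S_{b'}}\log\frac{\|y-y'\|\,\|c_b-c_{b'}\|}{\|y-c_{b'}\|\,\|c_b-y'\|}=O\left(\frac{m^4}{\|c_b-c_{b'}\|^2}\right).
$$
Thus $\sum_{b'}\|V_{bb'}\|_\infty=O(L^{-2})\le1/30$.

Call $S_b$ *good* if the following hold.

- Its levels are farther than $3\delta$ from $X^*$.
- When $N\ge L^5$, it has at least $m$ levels on each side of the center, and those outside $Y$ are farther than $m/2$ from the center.
- $|c_{IJ}|\,p_b(S_b)\le2B\,p_b((S_b\setminus I)\cup J)$ for all copies $X$ and all $I,J$.

Goodness does not depend on the contents of the other free blocks. By (10) and (12), a spectrum that is regular about $c_b$ has block $b$ free and $S_b$ good.

*Step 4: the new law.* In every free block apply the signed kernel
$$
T_b(S,\cdot)=\delta_S+\varepsilon\,\mathbf 1_{S\text{ good}}\Big\langle\delta_{(S\setminus Y)\cup X}-\sum_{I,J}c_{IJ}\,\delta_{(S\setminus I)\cup J}\Big\rangle_X, \tag{13}
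$$
where $\delta_S$ is a point mass. By (7), it fixes all functions of degree $D$, including the constants. It also preserves absolute continuity. We have to prove that the resulting measure is positive.

Apply the terms of (13) that contain $c_{IJ}$ to $p_b$, with absolute values. To reach a given configuration $S'$, we choose its $r$ points that form $J$, integrate over the $r$ removed points $I$, and use the density $(2\delta^2)^{-r}$ of $J$. By goodness, the resulting density is at most
$$
2\varepsilon B\,p_b(S')\sum_{r\le D}L^{10r}(2\delta^2)^{-r}\le\tfrac13\,p_b(S'), \tag{14}
$$
provided $\varepsilon=L^{-C}/B$ with $C$ large.

The measure $p_b(S)\,dS\,T_b(S,dS')$ is thus a difference of two finite positive measures. Their $S'$-marginals are at least $p_b$ and at most $p_b/3$, respectively. So it disintegrates as $\pi_b(dS')\,m_b(S';dS)$, where $\pi_b\ge0$, and $m_b$ has mass $1$ and total variation at most $(1+\frac13)/(1-\frac13)=2$. The new conditional law is a positive constant times
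$$
\prod_b\pi_b(dS_b')\int\exp\Big(\sum_{b<b'}V_{bb'}\Big)\prod_bm_b(S_b';dS_b).
$$
It is positive by Lemma 4.

Finally, let $\mu_b$ be the old conditional marginal of block $b$. Its density lies between $e^{-1/15}p_b$ and $e^{1/15}p_b$. The new marginal is $\mu_bT_b$. By (14), its negative terms are absorbed by the term $\delta_S$ of (13). After averaging over the conditioning, the required event has probability at least
$$
\varepsilon\,\mathbb P_{\rm L}(b\text{ free},\ S_b\text{ good})\ge\varepsilon/2 .\qquad∎
$$

## III. Unitary and symplectic cases $\beta=2,4$

It remains to find a pattern with a long gap and a small $\Lambda$. For $L_0\le L\le N/2$, put $\alpha=\pi L/2N$ and take the Chebyshev points of an arc:
$$
\cos\frac{\pi x_j}N=\cos\alpha\,\cos\frac{\pi\bar x_j}N .
$$
They avoid the arc $|x|\le L/2$. Regarded as a function of $\bar x\in[\frac12,N-\frac12]$, the point $x$ satisfies
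$$
\frac1{3L}\le\frac{dx}{d\bar x}=\left(1+\frac{\tan^2\alpha}{\sin^2(\pi\bar x/N)}\right)^{-1/2}\le1,\qquad|x-\bar x|\le\frac{\pi L^2}{16|\bar x|}.
$$
The last bound follows from $1-\cos\alpha\le\alpha^2/2$ and $\sin(\pi\bar x/N)\ge2|\bar x|/N$. So these points form a pattern.

The product $\prod_j\|t-x_j\|$ is proportional to $|T_N(\cos(\pi t/N)/\cos\alpha)|$, where $T_N$ is the Chebyshev polynomial. The maximum of this function is $T_N(1/\cos\alpha)=\cosh\gamma_N(L)$. Its slope at each zero has modulus $\pi\,d\bar x/dx\ge\pi$. Hence (9) holds with $\Lambda=e^{\gamma_N(L)}$.

Proposition 5 now gives a law with
$$
\mathcal T(L-1)\ge\tfrac12L^{-5}e^{-D\gamma_N(L)-C\log^2L}.
$$
Mix these laws with weights $L^{-2}$, and give the remaining weight to (1). For a given $s$, use $L=\max(L_0,\lceil s\rceil+1)$. If $2\le s\le N/3$, this is at most $N/2$ except for finitely many $N$, and for those the Lorentzian component suffices. We obtain a single law that preserves the averages of all functions of degree $D$ and satisfies
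$$
\mathcal T(s)\ge e^{-D\gamma_N(s)-C\log^2s},\qquad2\le s\le N/3. \tag{15}
$$

This law also has the Lorentzian correlation functions up to order $D$. Indeed, for $k\le D$ the product $\prod_j\prod_{a\le k}(1+t_a/(z_a-E_j))$ has degree $D$. The average of its coefficient of $t_1\cdots t_k$ is the Cauchy transform of the $k$-th moment measure of the levels.

We take $D=\kappa$, add independent Haar eigenvectors and apply Lemma 1.

**Theorem 2.** *Let $\beta=2$ or $4$, and let $M$ be even. For every $N\ge M$ there is an $M$-Lorentzian ensemble, with the correlation functions of (1) up to order $\kappa$, such that*
$$
\mathcal T(s)\ge e^{-\kappa\gamma_N(s)-C\log^2s}\quad\text{for all }2\le s\le N/3 .
$$

Together with Theorem 1, this proves (2). For two modes, the cavity has exactly the $2\times2$ spacing law of [1] at every energy, as well as the Lorentzian density of states and two-level correlations. Yet its own spacing distribution decays only at the exponential rate $\pi\beta/2$.

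## IV. Orthogonal case $\beta=1$

Here (3) contains square roots, and Lemma 3 does not apply directly. We remove them by integrating over alternate levels, in the manner of [11].

Let $N=2n$. We may assume $n>2M+4$, since (1) itself suffices for bounded $N$. Let $A=\{a_1,\dots,a_n\}$ be one of the two sets of alternate levels, chosen at random. By the Mehta–Dyson theorem, $A$ is a symplectic Lorentzian spectrum, with density proportional to $\Delta(A)^4\prod_j(1+a_j^2)^{1-2n}$. We claim that, for every function (3), the conditional average $\tilde F(A)=\langle F\mid A\rangle_{\rm L}$ has degree $2M+4$.

Write $F=\prod_jf(E_j)$ and $\omega(x)=(1+x^2)^{-n-1/2}$. Integrate the Vandermonde determinant over the other levels, row by row. This shows that $\tilde F(A)$ times the density of $A$ is a linear combination of two determinants
$$
\det\big[u_k(a_j),\,u_k'(a_j)\big]_{0\le k<2n,\;1\le j\le n},\qquad u_k'=x^k\omega f .
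$$
The $u_k$ vanish at $-\infty$ in one determinant and at $+\infty$ in the other. Put
$$
g(x)=(1+x^2)\,\omega(x)f(x)\,(E-x)\prod_a(z_a-x).
$$
Let $q$ be a polynomial of degree less than $2n-M-2$. Then $gq$ is continuous and vanishes at $\pm\infty$. Its derivative is $\omega f$ times a polynomial of degree less than $2n$, the same on both sides of $E$. So $gq$ lies in the span of the $u_k$.

Complete these functions to a basis of the span by $gh_1,\dots,gh_{M+2}$. The $h_l$ are analytic near every real point other than $E$. Up to a constant, each determinant is $\prod_jg(a_j)^2$ times the same determinant formed with
$$
1,\ x,\ \dots,\ x^{2n-M-3},\ h_1,\ \dots,\ h_{M+2}.
$$
If $h_l(x)=1/(\xi_l-x)$, the latter is a confluent Cauchy–Vandermonde determinant, equal to
$$
\pm\Delta(A)^4\prod_{l<l'}(\xi_l-\xi_{l'})\prod_{l,j}(\xi_l-a_j)^{-2}.
$$
Moreover, $g^2=(1+x^2)^{1-2n}(E-x)^{M+2}\prod_a(z_a-x)$. Representing each $h_l$ by Cauchy's formula, we find
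$$
\tilde F(A)=\oint\!\cdots\!\oint\Phi(\xi)\prod_{j=1}^n\frac{(E-a_j)^{M+2}\prod_a(z_a-a_j)}{\prod_{l=1}^{M+2}(\xi_l-a_j)^2}\,d\xi ,
$$
with $\Phi$ independent of $A$.

In any instance of (7) that avoids $E$, take as contours small circles around all the points involved. Lemma 3 with $D=2M+4$ then applies under the integral. This proves the claim.

Now give $A$ the symplectic law of (15), with $n$ levels and $D=2M+4$. Keep the conditional law of the other levels. All averages (3) are unchanged. A spacing of $A$ that exceeds $s$ in its own units exceeds $2s$ in the units of the full spectrum. It contains exactly one other level, and hence a spacing longer than $s$.

**Theorem 3.** *Let $\beta=1$, and let $M\le N$ both be even. There is an $M$-Lorentzian ensemble with*
$$
\mathcal T(s)\ge e^{-(2M+4)\gamma_{N/2}(s)-C\log^2s}\quad\text{for all }2\le s\le N/6 .
$$

The heaviest tail is therefore exponential in this case too. Its rate lies between $\pi M/4$ and $\pi(M+2)$, and we have not determined it.

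## V. The probability of an arbitrary level density

A gap is only one possible distortion of the spectrum. Let $\nu_N=N^{-1}\sum_j\delta_{\zeta_j}$. For a probability measure $\nu$ on the circle, define
$$
U^\nu(w)=\int\log|w-\zeta|\,\nu(d\zeta),\qquad\mathcal I(\nu)=\kappa\Big(\sup_{|w|<1}U^\nu-\inf_{|w|<1}U^\nu\Big).
$$

Fix $w,w'$ in the disc. By subharmonicity, $|\chi(w')|^\kappa$ is at most its Poisson integral. Hence (5) gives
$$
\big\langle e^{\kappa N[U^{\nu_N}(w')-U^{\nu_N}(w)]}\big\rangle\le C_wN^C .
$$
The bracket in the exponent is weakly continuous in $\nu_N$. By Markov's inequality, for each $\nu$ and each $a<\mathcal I(\nu)$, some neighbourhood of $\nu$ has probability at most $e^{-aN+o(N)}$. Compactness extends this bound to closed sets.

Conversely, let $\nu$ have a smooth positive density. For large $N$, its quantiles of orders $(j-\frac12)/N$ form a pattern with $L=N$. The logarithmic kernel truncated at distance $c/N$ has total variation $O(\log N)$. Its sum over these quantiles is therefore $NU^\nu+O_\nu(\log N)$, uniformly on the circle. So (9) holds with $\kappa\log\Lambda=N\mathcal I(\nu)+O_\nu(\log N)$. For $\beta=2,4$, Proposition 5 with $D=\kappa$ gives each neighbourhood of $\nu$ probability at least $e^{-N\mathcal I(\nu)-o(N)}$.

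Poisson smoothing approximates any measure by such measures without increasing $\mathcal I$. For each set in a countable base of the weak topology, choose a sequence of smooth positive measures in it along which $\mathcal I$ tends to its infimum on that set. Mixing the corresponding ensembles with fixed positive weights proves the second half of the next statement.

**Theorem 4.** *Let $M$ be even. For $\beta=1,2,4$, every sequence of $M$-Lorentzian ensembles satisfies*
$$
\limsup_{N\to\infty}N^{-1}\log\mathbb P(\nu_N\in\mathcal C)\le-\inf_{\mathcal C}\mathcal I
$$
*for all weakly closed sets $\mathcal C$. For $\beta=2,4$, there is a sequence that also satisfies*
$$
\liminf_{N\to\infty}N^{-1}\log\mathbb P(\nu_N\in\mathcal O)\ge-\inf_{\mathcal O}\mathcal I
$$
*for all weakly open sets $\mathcal O$.*

The Coulomb energy at speed $N^2$, which governs (1), is thus replaced by the oscillation of the Coulomb potential at speed $N$.

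## VI. The $N\times N$ Hamiltonian at the spectrum edge

We return to the setting of [1]. In this section $M=2$, the levels are not unfolded, and constants may depend on the fixed size $N$.

### The averaged spacing

The averaged spacing of the top $n$ levels is $S_n=(E_1-E_n)/(n-1)$. In [1] its density was fitted by $s^{-\alpha}$, with $\alpha$ depending on $n$ and mostly below $2$.

First, the density of states of a $2$-Lorentzian ensemble is $N/[\pi(1+E^2)]$. Indeed, let $G(z)=[(z-\mathcal H)^{-1}]_{11}$. For $t>0$, the function $\langle e^{-itG(z)}\rangle$ is bounded and analytic in the upper half plane, as in [4]. It has the Lorentzian boundary values, so it equals its Lorentzian counterpart. Differentiating at $t=0$ and using invariance identifies $\langle\operatorname{tr}(z-\mathcal H)^{-1}\rangle$.

Second, two levels are rarely large together. Put $w=1-1/t$ with $t\ge2$. The mean of $|\chi|^\beta$ on the circle is at least $|\chi(0)|^\beta=1$. By (4),
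$$
\langle|\chi(w)|^{-\beta}\rangle\le2^{\beta N}\langle|\chi(w)|^{-\beta}\rangle_{\rm L}\le Ct^{\beta-1}\log t .
$$
The last step uses $\Delta(\{\zeta_j\})/|\chi(w)|\le C\sum_j|w-\zeta_j|^{-1}$, which follows from partial fractions. If two levels exceed $t$ in modulus, then $|\chi(w)|\le Ct^{-2}$. This event therefore has probability $O(t^{-\beta-1}\log t)=o(1/t)$.

It follows that $\mathbb P(E_1>t)\sim\mathbb P(E_N<-t)\sim N/(\pi t)$. Also, for every fixed $\epsilon>0$, at most one level exceeds $\epsilon t$ in modulus outside an event of probability $o(1/t)$. Letting $t\to\infty$ and then $\epsilon\to0$, we obtain the tail of $E_1-E_n$.

**Theorem 5.** *For $\beta=1,2,4$, every $2$-Lorentzian ensemble satisfies, as $s\to\infty$,*
$$
\mathbb P(S_n>s)\sim\frac N{\pi(n-1)s},\qquad2\le n<N .
$$
*For $n=N$ the right side is doubled.*

The case $n=N=2$ agrees with the tail $4/(\pi s^2)$ of [1]. For every $n$, the only possible asymptotic exponent is $\alpha=2$.

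### The deeper spacings

For $\beta=2$, the situation changes from the third spacing on. Put $\lambda_j=-1/E_j$, a substitution that preserves (1). In that ensemble, $k$ of the $\lambda_j$ lie in $[-\epsilon,\epsilon]$ with probability of order $\epsilon^{k^2}$. Accordingly, $\mathbb P_{\rm L}(E_k-E_{k+1}>s)\asymp s^{-k^2}$ for $k\le N/2$.

**Theorem 6.** *Let $\beta=2$ and $2\le k\le N/2$. Every $2$-Lorentzian ensemble satisfies*
$$
\mathbb P(E_k-E_{k+1}>s)\le Cs^{-2k},\qquad s\ge1 .
$$
*There is a $2$-Lorentzian ensemble for which this probability is at least $cs^{-2k}$ for all $s\ge1$, with $c>0$.*

*Proof of the bound.* Let $\psi(z)=\prod_j(z-\lambda_j)$ and $E\in[1,2]$. Put $\mathcal R(z)=\psi(E)/\psi(z)$. For a simple spectrum,
$$
\mathcal R(z)=\sum_j\frac{r_j}{z-\lambda_j},\qquad r_j=\frac{\psi(E)}{\psi'(\lambda_j)} .
$$
Up to a constant factor, $\mathcal R(z)\mathcal R(z')$ is a function (3) of the $E_j$. So it has its Lorentzian average.

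The quantity $(\eta/\pi)\int|\mathcal R(x+i\eta)|^2dx$ is at most $N\sum_jr_j^2$, and tends to $\sum_jr_j^2$ as $\eta\to0$. For a multiple spectrum it tends to infinity. In (1) the Vandermonde factor cancels $\psi'(\lambda_j)^2$, which gives $\langle\sum_jr_j^2\rangle_{\rm L}\le C$. By Fatou's lemma, our ensemble has a simple spectrum almost surely, and $\langle\sum_jr_j^2\rangle\le C$.

Thus
$$
\Gamma=\Big\langle\sum_{i,j}r_ir_j\,\delta_{(\lambda_i,\lambda_j)}\Big\rangle
$$
is a finite signed measure. Its double Cauchy transform is $\langle\mathcal R(z)\mathcal R(z')\rangle$, so it equals the Lorentzian one. Off the diagonal it has a locally bounded density, uniformly in $E$. Indeed, $r_1r_2\Delta^2$ is a polynomial, of degree $2N-2$ in each of $\lambda_3,\dots,\lambda_N$.

Evaluating $\mathcal R$ at $\lambda_l+i\epsilon$ gives, for each $l$,
$$
-\sum_{j\ne l}\frac{r_lr_j\,\epsilon^2}{(\lambda_l-\lambda_j)^2+\epsilon^2}=r_l^2\Big(1-\operatorname{Re}\prod_{j\ne l}\frac{\lambda_l-\lambda_j}{\lambda_l-\lambda_j+i\epsilon}\Big)\ge0. \tag{16}
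$$
Sum over the $l$ with $|\lambda_l|\le\epsilon$ and average. The left side becomes an integral against the off-diagonal part of $\Gamma$, and is $O(\epsilon^2)$.

Suppose that $k$ of the $\lambda_j$ lie in $[-\epsilon,\epsilon]$, and let $\lambda_l$ be one of them. The product in (16) has modulus at most $2/\sqrt5$. Moreover,
$$
|\psi'(\lambda_l)|\le C\epsilon^{k-1}\prod_j(1+|\lambda_j|),\qquad\int_1^2\psi(E)^2dE\ge c\prod_j(1+|\lambda_j|)^2,
$$
the second by equivalence of norms on polynomials of degree at most $N$. After integration over $E$, the right side of (16) is therefore at least $c\epsilon^{2-2k}$. So the event has probability $O(\epsilon^{2k})$.

Finally, since $k\le N/2$, the inequality $E_k-E_{k+1}>s$ forces $k$ of the $\lambda_j$ into $[-2/s,2/s]$.

*The example.* For $k=2$ take (1). For $k\ge3$, let $X_\epsilon$ have one point uniform in each interval $-\epsilon[j,j+\frac12]$, $1\le j\le k$. Take $N$ further points, uniform in fixed disjoint closed subintervals of $[1,2]$, all choices being independent. Call $k$ of them $Y$ and the others $S$. In the variables $\lambda_j$, Lemma 3 with $D=2$ shows that
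$$
\sigma_\epsilon=\Big\langle\delta_{S\cup X_\epsilon}-\sum_{I,J}c_{IJ}\,\delta_{S\cup(Y\setminus I)\cup J}\Big\rangle
$$
annihilates the constants and all functions (3).

By (8), a term with $|J|=r$ has density $O(\epsilon^{-r(k-r)-r})$. On its support, the Lorentzian density is at least $c\epsilon^{r(r-1)}$. The ratio is $O(\epsilon^{-rk})$.

Now add to (1) the measure $c_0\sum_\epsilon\epsilon^{2k}\sigma_\epsilon$, with $\epsilon$ running over $(k+1)^{-2},(k+1)^{-3},\dots$. The ratios for $r=0,1$ become summable. Those for $r=2$ become bounded, and their supports at different scales are disjoint. For small $c_0$, the measure (1) absorbs all the negative terms. By Lemma 1 we obtain a $2$-Lorentzian ensemble.

On the spectra $S\cup X_\epsilon$ we have $E_k-E_{k+1}>1/[(k+1)\epsilon]$, and they carry probability at least $c_0\epsilon^{2k}$. ∎

## Conclusion

For an invariant ensemble and an even number $M$ of modes, an exactly Lorentzian effective Hamiltonian forces the unfolded spacing distribution to decay exponentially. It does not force a Gaussian decay. For $\beta=2,4$ the best rate is $\pi\beta M/4$, and the best rate function for the level density is $\beta M/2$ times the oscillation of its potential. At the edge, the $2\times2$ matrix fixes the leading tail of the averaged spacing. For $\beta=2$ and $2\le k\le N/2$, it guarantees exactly the exponent $2k$ for the $k$-th spacing. The best rate for $\beta=1$, and for odd $M\ge3$, remains open.
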